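# Condorcet Consistency and Uncomputability of KL-Regularised Preference Dynamics on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that repeatedly take a KL-regularised step towards their own preferences, with both the reference and the challenger pooled from the policies they observe. Averaged over rounds, this process is known to give a maximal lottery of the influence-weighted preference kernel, up to a slack. We determine the networks on which the slack can be removed, and what happens on all the others. If the agents pool their challengers with the same weights, the process implements maximal lotteries exactly and elects the Condorcet winner whenever there is one. If any two agents use different weights, then at every choice of temperatures the outcome is not a computable function of the preferences. Given a profile with a Condorcet winner and uniform initial beliefs, no algorithm can decide whether the winner's probability tends to one or to zero. For one fixed profile, the volume of the set of initial beliefs that elect the winner is an uncomputable number. At a common temperature $\beta$ this occurs with winning margins of order $\min\{1,1/\beta\}$, and that order is optimal.

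**Keywords:** AI alignment, preference aggregation, Condorcet consistency, maximal lotteries, learning on networks, undecidability

## 1 Introduction

Suppose that several organisations each tune a language model on comparisons from their own annotators. Each keeps its model close to the models it can see, and trains it to produce responses that beat theirs. Suppose also that one response is preferred to every other by a majority of all the annotators, suitably weighted. We ask whether the models end up giving that response.

Such a response is a Condorcet winner, and selecting it is the basic requirement on a majoritarian rule. A single model trained by self-play on the pooled data meets the requirement. Vojnović (2026) introduced the network version and showed that its time average is an approximate maximal lottery, with agent $v$ weighted by its influence $\pi_v$ over its temperature $\beta_v$. Maximal lotteries select Condorcet winners, but the slack in that guarantee does not vanish at fixed temperatures. The same paper proves that a Condorcet winner attracts nearby beliefs, and leaves open how large its basin is.

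One might expect a sharper analysis to remove the slack, or to replace maximal lotteries by a slightly corrected rule. We show that, apart from one explicit family of networks, neither is possible.

### 1.1 The dynamics

In each round, agent $v$ forms a *reference*, a weighted geometric mean of the agents' beliefs with weights $a_{vu}$. It also forms a *challenger*, a weighted arithmetic mean with weights $w_{vu}$. Its next belief maximises the probability of beating the challenger under its own preferences, less $\beta_v$ times the KL divergence from the reference.

With $w_{vu}=a_{vu}$ these are the fully endogenous dynamics, case (III), of Vojnović (2026). We allow the two sets of weights to differ, as the supplement of that paper does, because the answer depends on only one of them.

### 1.2 The mechanism on one small instance

Take two agents at temperature $\beta$, each placing weight $\frac34$ on itself and $\frac14$ on the other in both roles. There are two extreme responses $y_1,y_2$ and a compromise $y^*$. Of the first agent's annotators, 90% rank $y_1\succ y^*\succ y_2$ and 10% rank $y^*\succ y_1\succ y_2$. The second agent's annotators are the mirror image. The compromise beats each extreme by 55% to 45%.

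Start from a common belief that is symmetric in the extremes and has very little mass on $y^*$. While that mass is negligible, the first agent's log-odds of $y_1$ against $y_2$ follow $\ell\mapsto\ell/2+1/(2\beta)$ and settle at $1/\beta$. Its challenger then puts mass $\frac12+\frac\kappa4$ on $y_1$, where $\kappa=\tanh(1/(2\beta))$.

Averaged over the agents, each extreme now beats the challenger with probability $0.5-0.125\kappa$, and the compromise does so with probability $0.55-0.225\kappa$. The compromise therefore loses ground in every round once $\kappa>\frac12$, that is, for $\beta<1/\log3\approx0.91$.

The reason is that each agent compares $y^*$ mostly with the extreme it likes. Disagreement about the extremes exerts a force on a third response, and the averaged preferences contain no trace of it. We show that every network with unequal challengers generates such forces, and that they suffice to run an arbitrary computation.

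### 1.3 Summary of results

Which of two behaviours occurs depends only on whether all agents use the same challenger weights.

- *Equal challenger weights* (Section 3). At all temperatures, the time average of the common challenger converges to the set of maximal lotteries. A Condorcet winner is elected from every start (Theorem 3.1).

- *Unequal challenger weights* (Section 4). On every such network and at all temperatures, there is a profile on which the agents simulate a universal computer. They elect the Condorcet winner if the computation halts, and eliminate it otherwise (Theorem 4.2). This is the main result. It makes the outcome from uniform beliefs undecidable (Corollary 4.3), and the volume of the winner's basin uncomputable (Corollary 4.4).

A winner whose margin exceeds a constant multiple of $1/\beta$ is elected on every network (Proposition 4.1). The undecidable instances have margins of order $\min\{1,1/\beta\}$. The two results therefore locate, up to a constant depending on the weights, the margin below which the outcome cannot be predicted.

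### 1.4 Relation to prior work

The closest results are in Vojnović (2026, Sections 5.3 and S5.2). They are the approximate maximal lottery, local attraction of a Condorcet winner, and global convergence when one response dominates every column of the kernel.

Andrade et al. (2023) show that continuous-time replicator dynamics are Turing complete in general matrix games. In our setting each agent's payoff is skew-symmetric, and the averaged game has a strict pure equilibrium that a single learner always finds. The difficulty is created by the network alone. The main task is to obtain it on every network, including those with two agents, with no freedom to choose the weights or the temperatures.

### 1.5 Organisation

Section 2 gives the model. Sections 3 and 4 treat the two classes of network. Section 5 discusses related work and Section 6 concludes. All proofs are in Appendix A.

## 2 The Model

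### 2.1 Networks, profiles and outcomes

A *network* on $n$ agents consists of row-stochastic matrices $A=(a_{vu})$ and $W=(w_{vu})$ and temperatures $\beta_v>0$. Throughout, $A$ is primitive, with stationary distribution $\pi$. Nothing further is assumed of $W$. The network is *rational* if all its weights and temperatures are.

A *profile* consists of a finite set $\mathcal Y$ of responses and one *preference kernel* per agent. This is a function $P_v:\mathcal Y^2\to[0,1]$ with $P_v(y,y')+P_v(y',y)=1$. The *influence-weighted kernel* is

$$\bar P=\frac1\eta\sum_v\frac{\pi_v}{\beta_v}P_v,\qquad \eta=\sum_v\frac{\pi_v}{\beta_v}.$$

Write $S_v=P_v-\frac12$ and $\bar S=\bar P-\frac12$, which are skew-symmetric. A distribution $p$ is a *maximal lottery* if $\bar Sp\le0$ entrywise. A response $y^*$ is a *Condorcet winner* if its *margin*

$$\mathsf m=\min_{y\ne y^*}\bar S(y^*,y)$$

is positive. The point mass $\delta_{y^*}$ is then the only maximal lottery.

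### 2.2 The update rule

Initial beliefs $q_{v,0}$ have full support, and

$$q_{v,t+1}(y)\propto\prod_uq_{u,t}(y)^{a_{vu}}\exp\Bigl(\frac{(P_v\check q_{v,t})(y)}{\beta_v}\Bigr),\qquad \check q_{v,t}=\sum_uw_{vu}q_{u,t}.$$

A response is *elected* if its probability tends to one at every agent, and *eliminated* if it tends to zero at every agent. A network is *Condorcet-consistent* if it elects the Condorcet winner of every profile that has one, from all initial beliefs.

Let $\sigma$ be the softmax. Then $q_{v,t}=\sigma(f_{v,t})$, where $f_{v,0}=\log q_{v,0}$ and

$$f_{v,t+1}=\sum_ua_{vu}f_{u,t}+\frac1{\beta_v}S_v\check q_{v,t}.\tag{1}$$

The *collective policy* is $p_t=\sigma(F_t)$, with $F_t=\sum_v\pi_vf_{v,t}$. Since $\pi^\top A=\pi^\top$,

$$F_{t+1}=F_t+\sum_v\frac{\pi_v}{\beta_v}S_v\check q_{v,t}.\tag{2}$$

Define the disagreement and the mixing constant by

$$\mathcal D_t=\max_{v,y}|f_{v,t}(y)-F_t(y)|,\qquad \Theta=\sum_{s\ge0}\|A^s-\mathbf 1\pi^\top\|_\infty<\infty .$$

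**Lemma 2.1 (Bounded disagreement and local attraction).**

(a) We have $\mathcal D_t\le\Theta/(2\beta_{\min})+\|A^t-\mathbf 1\pi^\top\|_\infty\mathcal D_0$. Hence $q_{v,t}(y)\le K_1p_t(y)$ for all $v,t,y$, where $K_1$ depends only on the network and on an upper bound for $\mathcal D_0$.

(b) If $y^*$ is a Condorcet winner and $1-p_t(y^*)<\mathsf m/(4K_1)$ in some round, then $y^*$ is elected.

Part (b) is the form we need of the local attraction proved by Vojnović (2026).

## 3 A Common Standard: Equal Challenger Weights

When the rows of $W$ are equal, all agents face one challenger $\check q_t$. The sum in (2) is then $\eta\bar S\check q_t$, however far apart the agents' own beliefs are.

**Theorem 3.1 (Exact implementation).** Let the rows of $W$ be equal. For all temperatures, profiles and initial beliefs, every limit point of $\frac1T\sum_{t<T}\check q_t$ is a maximal lottery of $\bar P$. Moreover, the network is Condorcet-consistent.

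No slack remains, either from the step size or from the disagreement. The proof adapts the classical argument for fictitious play (Harris, 1998; Leslie and Collins, 2006). That argument applies because the log-beliefs accumulate, so a fixed temperature behaves like a vanishing one over a long run.

## 4 Local Standards: Unequal Challenger Weights

When $W=A$, Theorem 3.1 covers only $A=\mathbf 1\pi^\top$, where all agents divide their attention in the same way. This section treats every remaining network.

### 4.1 Large margins

**Proposition 4.1 (Clear winners are elected).** On any network, a Condorcet winner with margin $\mathsf m\ge3(1+\Theta)/\beta_{\min}$ is elected from all initial beliefs.

Only the winner's own comparisons enter, so no dominance condition is needed.

### 4.2 The outcome is not computable

Fix an effective enumeration of the Turing machines, each run on empty input.

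**Theorem 4.2 (Every other network is a universal computer).** Let $W$ have two different rows. There is $c_0>0$, depending only on $A$ and $W$, with the following property. For every vector of temperatures there are a profile and a computable sequence $\mu_1,\mu_2,\dots$ of distributions with positive rational entries such that:

(a) The profile has a Condorcet winner $y^*$ with margin

$$\mathsf m\ge c_0\,\frac{\beta_{\min}}{\beta_{\max}}\,\min\Bigl\{1,\frac1{\beta_{\max}}\Bigr\}.$$

(b) Suppose $|\log q_{v,0}(y)-\log\mu_N(y)|\le\frac1{10}$ for all $v$ and $y$. If the $N$th Turing machine halts, $y^*$ is elected. If it does not, $y^*$ is eliminated.

(c) The number of responses is an absolute constant, the kernels are rational if the network is, and each $\mu_N(y)$ is an integer multiple of $\mu_N(y^*)$.

The input need not be supplied exactly, since each initial probability may be off by several per cent. In both cases the winner's probability converges at every agent. Averaging over rounds or over agents therefore cannot change the conclusion.

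**Corollary 4.3 (Dichotomy).** For any network the following are equivalent:

(i) the rows of $W$ are equal;

(ii) the network is Condorcet-consistent;

(iii) every Condorcet winner is elected when all agents start uniform.

For a rational network they are also equivalent to:

(iv) some algorithm decides, given a rational profile with a Condorcet winner, whether that winner is elected when all agents start uniform.

When (i) fails, the problem in (iv) is undecidable even for profiles that satisfy Theorem 4.2(a) and whose winner is either elected or eliminated.

In particular, on a rational network that violates (i), no computable aggregation rule predicts the long-run probabilities of the responses to within $\frac13$. The next result answers the question of how large the basin of a Condorcet winner is.

**Corollary 4.4 (The size of the basin).** Take a rational network with two different rows in $W$, and the profile of Theorem 4.2. Let all agents start from one belief drawn uniformly from the simplex. The probability that $y^*$ is elected is not a computable real number.

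Theorem 4.2 also settles the order of the slack. For $W=A$ with ergodic coefficient below one and a large common temperature, the limiting slack in Vojnović (2026, Section 5.3) is $O(1/\beta)$. In a non-halting run the time average loses to $y^*$ by at least $c_0/\beta$ in the limit. That order therefore cannot be improved on any such network with unequal rows.

### 4.3 How the network computes

The construction has three ingredients.

*A pivot keeps the disagreement alive.* By Lemma 2.1 the agents agree whenever one response holds all the mass, and the force of Section 1.2 then disappears. We include a response, the pivot, that ties under $\bar P$ with everything except $y^*$. At most times it shares the mass with one other response, the leader. Every remaining response is dormant and stores a number, its log-odds deficit against the pivot. That number moves at a rate set by the leader.

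*Disagreement gives one-way control.* Under a skew-symmetric payoff, if $j$ pushes $i$ down when it leads, then $i$ pulls $j$ up when it leads. The force due to disagreement escapes this constraint, because it acts only under leaders on which the agents disagree. Such leaders select the next instruction and hold $y^*$ down. Leaders on which the agents agree do the arithmetic.

*Errors do not accumulate.* The rates in an arithmetic step are known only approximately, but their ratios are exact, so their errors affect only the speed of the computation. Changes of leader cause additive errors, which the stored numbers outgrow. Finally, two of the changes of leader in each instruction return the pivot's mass to a fixed interval.

### 4.4 Further results

The profile of Theorem 4.2 has exact ties among the losing responses. The failure of Condorcet consistency does not always need them.

**Proposition 4.5 (Failure on an open set of profiles).** Let $W=A$ have an eigenvalue in $(0,1)$. For all temperatures there is a non-empty open set of three-response profiles with a Condorcet winner on which the beliefs converge, from the uniform start, to an interior fixed point.

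This covers the hub-and-spoke graphs of Vojnović (2026) with at least two spokes.

**Remark 4.6 (Transitive annotators).** Each kernel in Theorem 4.2 can be taken to come from a distribution over strict rankings. The construction of McGarvey (1953) realises any $S_v$ with $\sum_{y,y'}|S_v(y,y')|\le1$. This holds when the parameter $\varepsilon$ of the proof is small enough.

## 5 Related Work

**Alignment and social choice.** Maximal lotteries (Fishburn, 1984) are the unregularised target of Nash learning from human feedback (Munos et al., 2024; Maura-Rivero et al., 2025). They are also approximated by the urn process of Brandl and Brandt (2024). In those settings every voter faces the same distribution of alternatives, and Corollary 4.3 shows that the network dynamics cannot dispense with this. Bartholdi et al. (1989) showed that the winner of a voting rule can be NP-hard to determine. Here the intended winner is easy to find, and the outcome of the process is what cannot be computed.

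**Multiplayer and distributed learning.** Recursion (1) is distributed dual averaging (Duchi et al., 2012) with a constant step and skew-symmetric payoffs. As Vojnović (2026) observes, the update of Wu et al. (2025) has this form, with each agent averaging all the others. Its rows differ because an agent omits itself. With three or more agents and heterogeneous kernels it therefore falls under Theorem 4.2. Including the agent's own policy in the challenger, with equal weight, brings it under Theorem 3.1.

**Learning dynamics in games.** Time averages of fictitious play converge in zero-sum games (Robinson, 1951), whereas the last iterate of multiplicative weights is repelled by interior equilibria (Bailey and Piliouras, 2018). Our failure affects the time average too, and occurs although the equilibrium is strict and pure. Andrade et al. (2023) obtain Turing completeness by embedding a polynomial vector field in replicator dynamics. In discrete time they simulate only computations of bounded length. Our construction is direct and runs indefinitely at a fixed step size.

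**Undecidability in dynamical systems.** Simulating machines with piecewise-constant rates is an established technique (Asarin et al., 1995; Gamarnik, 2002). So is storing a counter in an exponent (Henzinger et al., 1998). We use both. Graça and Zhong (2015) construct an analytic map with a hyperbolic sink whose basin is not computable. Chazelle (2015) obtains universality for opinion dynamics whose graph depends on the state. Here both the update rule and the graph are given, and only the preferences and initial beliefs are chosen.

**Spatial ecology.** The force in Section 1.2 is a covariance, across agents, between preferences and challengers. Covariances of this kind are a known mechanism of coexistence in patchy environments (Chesson, 2000). Heterogeneity between patches is also known to sustain cyclic competition (Schreiber and Killingback, 2013), which is the phenomenon behind Proposition 4.5.

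## 6 Conclusion

Whether these dynamics implement a Condorcet-consistent rule is decided by the challenger weights alone. Agents may pool their references over any primitive graph and use any temperatures. If they measure themselves against one opponent, they implement maximal lotteries exactly. If two of them use different weights, the approximate guarantee has the right order, and within its slack the outcome can be uncomputable.

Two questions remain. The undecidable profile is specially constructed and the constant $c_0$ is small, so Theorem 4.2 does not describe typical preferences. It would be useful to know which networks fail on an open set of profiles, beyond those of Proposition 4.5. It is also open whether undecidability persists when each agent's kernel is a single Bradley–Terry model.

## Appendix A. Proofs

### A.1 Section 2: the model

**Proof of Lemma 2.1.** (a) If $x_{t+1}=Ax_t+g_t$ in $\mathbb R^n$, then

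$$x_t-\mathbf 1\pi^\top x_t=(A^t-\mathbf 1\pi^\top)(x_0-\mathbf 1\pi^\top x_0)+\sum_{s<t}(A^{t-1-s}-\mathbf 1\pi^\top)g_s.\tag{3}$$

Apply this to (1) at each response, where $\|g_s\|_\infty\le1/(2\beta_{\min})$. The second claim follows from $q_{v,t}\le e^{2\mathcal D_t}p_t$.

(b) By (a), every challenger is within $2K_1(1-p_t(y^*))<\mathsf m/2$ of $\delta_{y^*}$ in $\ell_1$. By (2), $F(y^*)-F(y)$ therefore increases in that round by at least $\eta\mathsf m/2$, for each $y\ne y^*$. The hypothesis persists, so $p_t(y^*)\to1$. By (a) the same holds at each agent. ∎

### A.2 Section 3: equal challenger weights

**Proof of Theorem 3.1.** Let $X_t=\sum_{s<t}\check q_s$, so that $F_t=F_0+\eta\bar SX_t$. Take any sequence of horizons $T\to\infty$. By the Arzelà–Ascoli theorem, along a subsequence $X_{\lfloor sT\rfloor}/T$ converges uniformly on $[0,1]$ to a Lipschitz path $X(s)$. It has $X(0)=0$, and $X'(s)$ is a distribution for almost every $s$.

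Put $M(s)=\max_y(\bar SX(s))(y)$, and fix $s\in(0,1)$ at which $X$ and $M$ are differentiable. If $y$ does not attain the maximum, then $p_t(y)\to0$ uniformly for $t/T$ near $s$. Lemma 2.1(a) then gives $X'(s)(y)=0$. If $y$ attains the maximum, the non-negative function $M-(\bar SX)(y)$ vanishes at $s$, so $(\bar SX'(s))(y)=M'(s)$. Hence

$$M'(s)=\langle X'(s),\bar SX'(s)\rangle=0.$$

Thus $M(1)=0$, which says that $X(1)$ is a maximal lottery.

If $y^*$ is a Condorcet winner, it follows that $X_t/t\to\delta_{y^*}$. Then $(F_t(y^*)-F_t(y))/t\to\eta\bar S(y^*,y)>0$ for each $y\ne y^*$, and $y^*$ is elected. ∎

### A.3 Section 4.1: large margins

**Proof of Proposition 4.1.** Put $h=(1+\Theta)/\beta_{\min}$, so that $\eta\le h\le\mathsf m/3\le\frac16$. By Lemma 2.1, for large $t$ we have $\mathcal D_t\le h/2$, and hence $\|\check q_{v,t}-p_t\|_1\le e^h-1\le\frac32h$. Each entry of $\Delta=F_{t+1}-F_t$ is therefore within $\frac34\eta h$ of the corresponding entry of $\eta\bar Sp_t$.

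Let $p'$ be $p_t$ conditioned on $y\ne y^*$. Since $p_t$ is a mixture of $\delta_{y^*}$ and $p'$, skew-symmetry gives

$$\langle\delta_{y^*}-p',\bar Sp_t\rangle=\langle\delta_{y^*},\bar Sp'\rangle\ge\mathsf m.$$

Also $|\Delta(y)-\Delta(y^*)|\le\eta$, and $e^z\le1+z+z^2$ for $|z|\le1$. In one round the odds against $y^*$ are thus multiplied by

$$\mathbb E_{y\sim p'}\,e^{\Delta(y)-\Delta(y^*)}\le1-\eta\mathsf m+\tfrac32\eta h+\eta h\le1-\eta\mathsf m/6.$$

So $p_t(y^*)\to1$, and Lemma 2.1(a) completes the proof. ∎

### A.4 Section 4.2: proof of Theorem 4.2

Four constants are chosen, in this order:

1. a large absolute integer $\Lambda\ge64$;
2. a small absolute $\zeta>0$;
3. a small rational $\varepsilon>0$, depending on $A$ and $W$;
4. a large integer $k_*$, depending on the whole network.

The simulation proceeds in stages indexed by $k\ge k_*$. The symbols $\lesssim$ and $\asymp$ hide absolute constants that do not depend on $\Lambda$ or $\zeta$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to large $k$. Their constants may depend on the network and on the first three choices, but not on $k$ or $N$.

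#### Step 1: a program that tolerates errors

A two-counter machine has finitely many commands. Each one increments a counter, or tests a counter for zero and decrements it if it is positive, and then passes to a next command or halts. After a test, what comes next depends on the result. By Minsky (1967, Chapter 14), there are one such machine and a computable function $\nu$ such that the machine halts from counter values $(\nu(N),0)$ exactly when the $N$th Turing machine halts.

We translate this machine into a program on four real *registers* $0,1,2,3$. Between instructions, three registers are occupied by positive numbers and one is free. An *instruction* $J$ consists of:

- a vector of integer rates $\omega_J\in[-64,64]^4$;
- a *target* register $\tau_J$, which has a positive rate;
- for each *source*, meaning a register $r$ with a negative rate, a successor $J_r$, which is either "halt" or an instruction with target $r$.

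Every instruction has at least one source. To execute $J$ when its target is free, set the target to zero and add $s\,\omega_J$ to the registers, increasing $s$ from zero until some source $r$ is empty. Then $r$ becomes free and control passes to $J_r$. Note that $J_r\ne J$, because their targets differ.

Let $e_0,\dots,e_3$ be the unit vectors. We use two kinds of instruction pair, each beginning and ending with register 3 free.

*Multiplication* of register $i$ by $\lambda\in\{4,16,64\}$ uses rates $\lambda e_3-e_i$ with target 3, followed by $e_i-e_3$ with target $i$.

A *test* of $i\in\{1,2\}$ uses rates $e_3-e_0-2e_i$ with target 3. Each of its two outcomes is followed by its own instruction with the opposite rates, whose target is the emptied source. This restores the registers.

Counter values $(n_1,n_2)$ are represented by register contents proportional to $(1,4^{n_1},4^{n_2})$. The test of $i$ then empties register $i$ if $n_i=0$, and register 0 otherwise. A command is implemented by a test, if it needs one, and three multiplications. Register 0 is multiplied by 16. Register $i$ is multiplied by 64, 16 or 4 according as $n_i$ increases, stays or decreases. Each command thus executes at most eight instructions.

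**Lemma A.1 (Tolerance of errors).** Number the executed instructions $k_0,k_0+1,\dots$, and start from $(R,4^\nu R,R)$ with $R\ge2^{k_0}$. Suppose that before instruction $k$ each occupied register is perturbed by $O(k^2)$. If $k_0$ is large enough, the program follows the two-counter machine started at $(\nu,0)$. Moreover, instruction $k$ leaves at least $2^{k/2}$ in each occupied register.

*Proof.* Without perturbations, register 0 holds $16^jR$ after $j$ commands. The instructions of the next command have $k\le k_0+8j+7$, and leave values of at least $\frac12 16^jR\ge2^{k/2+1}$.

We show by induction that, at the start of each pair, the perturbed values are within 1% of the unperturbed ones. If so, a test has the correct outcome, since the unperturbed emptying times of its sources differ by a factor of at least two. The values left by either instruction are also at least half the unperturbed ones. The pair then multiplies each register by its intended constant, up to an additive error $O(k^2)$. This is a relative error $O(k^22^{-k/2})$. The sum of these errors over $k\ge k_0$ is arbitrarily small for large $k_0$, which closes the induction. ∎

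#### Step 2: the responses

The set $\mathcal Y$ consists of:

- the winner $y^*$ and a *pivot* $o$;
- the four registers;
- for each instruction $J$, two *controllers* $b_J,c_J$;
- for each instruction $J$, the *operators* $z_J$, $m_J$ and $g_{J,r}$, the last for each source $r$;
- one more controller $b_{\rm halt}$.

Let $\rho=\frac23$ on the controllers $b_J$ and $b_{\rm halt}$, let $\rho=1$ on the controllers $c_J$, and let $\rho=0$ elsewhere. Put $\chi=\max\{1,1/\beta_{\max}\}$.

Define skew-symmetric matrices $E$ and $C$ by the table below. Entries not determined by the table or by skew-symmetry are zero.

| Pair $(y,y')$ | $E(y,y')$ | $C(y,y')$ |
|---|---|---|
| $(c_J,b_J)$ | $0$ | $1$ |
| $(z_J,c_J)$ | $1$ | $1$ |
| $(\tau_J,z_J)$ | $1$ | $0$ |
| $(m_J,r)$, for every register $r$ | $\omega_J(r)$ | $0$ |
| $(g_{J,r},r)$ and $(b_{J_r},g_{J,r})$ | $1$ | $0$ |
| $(\tau_J,c_J)$ | $0$ | $-1$ |
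| $(z_J,b_{J'})$, for every $J'$ including halt | $1$ | $-20$ |
| $(z_{J'},c_J)$, for $J'\ne J$ | $1$ | $-\Lambda$ |
| $(m_{J'},c_J)$ and $(g_{J',r},c_J)$, for $J'\ne J$ | $0$ | $-\Lambda$ |
| $(y^*,b_J)$, for $J$ not halt | $\chi$ | $-20\chi$ |
| $(y^*,c_J)$ | $\chi$ | $-\Lambda\chi$ |
| $(y^*,y)$, for every other $y\ne y^*$ | $\chi$ | $0$ |

Every non-zero entry of $C$ involves a controller. The pivot interacts only with $y^*$, and only through $E$.

#### Step 3: the kernels

This is the only step that uses the hypothesis on $W$. Choose an agent $u_0$ whose column of $W$ is not constant. That column and $\mathbf 1$ are linearly independent, so there is $\psi\in\mathbb R^n$, rational if the network is, with

$$\sum_v\pi_v\psi_v=0,\qquad\sum_v\pi_v\psi_vw_{vu_0}=1.$$

Put $\theta_v=\mathbf 1\{v=u_0\}-\pi_{u_0}$ and $\phi=(I-A)\theta$. Then $\pi^\top\theta=\pi^\top\phi=0$ and $\sum_v\pi_v\psi_v(W\theta)_v=1$.

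Let $\alpha=\varepsilon\min\{1,1/\beta_{\max}\}$ and $\gamma=\alpha^2\varepsilon$, and define

$$\frac{S_v(y,y')}{\beta_v}=\alpha\phi_v\bigl(\rho(y)-\rho(y')\bigr)+\alpha\varepsilon\,\psi_vC(y,y')+\gamma E(y,y').\tag{4}$$

Since $\alpha\chi\beta_{\max}=\varepsilon$, the entries of $S_v$ are bounded by $\varepsilon$ times a constant depending only on $A$ and $W$. For small $\varepsilon$ we therefore obtain preference kernels, and $\gamma\le\zeta$.

Averaging (4) against $\pi$ gives $\eta\bar S=\gamma E$. So $y^*$ is a Condorcet winner with margin

$$\frac{\gamma\chi}{\eta}\ge\varepsilon^3\,\frac{\beta_{\min}}{\beta_{\max}}\min\Bigl\{1,\frac1{\beta_{\max}}\Bigr\}.$$

This proves part (a), with $c_0=\varepsilon^3$.

The first term of (4) contributes $\alpha\phi_v\rho$ to (1), plus a constant that does not depend on the response. We discard that constant, which changes no belief. Equation (2) becomes

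$$F_{t+1}=F_t+\gamma(E\hat q_t+C\xi_t),\qquad \hat q_t=\sum_v\pi_v\check q_{v,t},\qquad\xi_t=\frac1\alpha\sum_v\pi_v\psi_v\check q_{v,t}.$$

The *depth* of a response is $d_t(y)=F_t(o)-F_t(y)$. A response *rises* when its depth decreases and *sinks* when it increases. We have exactly

$$\begin{aligned}d_{t+1}(y)-d_t(y)&=-\gamma\sum_{y'\ne y^*}E(y,y')\hat q_t(y')-\gamma(C\xi_t)(y)\qquad(y\ne y^*),\\ d_{t+1}(y^*)-d_t(y^*)&=-\gamma\chi-\gamma(C\xi_t)(y^*).\end{aligned}\tag{5}$$

The initial beliefs in part (b) have $\mathcal D_0\le\frac15$, which we assume from now on. By Lemma 2.1, $\hat q_t(y)$ and $|\xi_t(y)|$ are $O(e^{-d_t(y)})$. Every depth changes by $O(1)$ per round.

**Lemma A.2 (The force of disagreement).** If $\varepsilon$ is small and $k_*$ is large, there is $t_0=O(1)$ with the following property. If $t\ge t_0$ and $d_s(y^*)\ge k_*^2$ for all $s\le t$, then for every $y\ne y^*$,

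$$|\hat q_t(y)-p_t(y)|\le\zeta p_t(y),\qquad\bigl|\xi_t(y)-p_t(y)\bigl(\rho(y)-\langle\rho,p_t\rangle\bigr)\bigr|\le\zeta p_t(y).\tag{6}$$

*Proof.* Here $K$ denotes constants depending only on $A$ and $W$. The vectors $h_{v,t}=f_{v,t}-\alpha\theta_v\rho$ have $\pi$-average $F_t$. By the choice of $\phi$ they satisfy

$$h_{v,t+1}=\sum_ua_{vu}h_{u,t}+\alpha\varepsilon(\psi_vC+\alpha E)\check q_{v,t}.$$

For large $k_*$, Lemma 2.1 shows that $p_s(y^*)$ and all $q_{v,s}(y^*)$ are at most $\min\{\alpha\varepsilon,1/\chi\}$. The forcing at any $y\ne y^*$ is then at most $K\alpha\varepsilon$. By (3), $|h_{v,t}(y)-F_t(y)|\le K\alpha\varepsilon$ once $t\ge t_0$, for a suitable $t_0$.

Off $y^*$, the belief $q_{v,t}$ is thus proportional to $p_t\exp(\alpha\theta_v\rho\pm K\alpha\varepsilon)$. Both distributions have mass at least $1-\alpha\varepsilon$ there. Expanding and using $\alpha\le\varepsilon$ gives

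$$q_{v,t}(y)=p_t(y)\Bigl[1+\alpha\theta_v\bigl(\rho(y)-\langle\rho,p_t\rangle\bigr)\pm K\alpha\varepsilon\Bigr].$$

Substitute this into $\hat q_t$ and $\xi_t$, using $\sum_v\pi_v\psi_v=0$ and $\sum_v\pi_v\psi_v(W\theta)_v=1$. Both errors are at most $K\varepsilon p_t(y)$, which is at most $\zeta p_t(y)$ for small $\varepsilon$. ∎

The argument below is an induction over rounds. It keeps $d(y^*)\ge k_*^2$ for as long as it uses (6).

#### Step 4: sojourns and handovers

Measure time so that a round lasts $\gamma$. The *share* of a response $j$ is $x=1/(1+e^{d(j)})$, its conditional probability in $\{o,j\}$. At stage $k$, a response is *deep* if its depth is at least $k^{5/2}$.

A *sojourn* of the *leader* $j\ne o,y^*$ is a period in which all responses other than $o$ and $j$ have depth at least $k^2$. It ends when one of them rises past that level.

Consider any initial part of a sojourn, of duration $D\le e^{O(k)}$, and put

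$$s=\gamma\sum_t\hat q_t(j),\qquad s'=\gamma\sum_t\xi_t(j),$$

summing over its rounds. The responses other than $o$ and $j$ contribute $O(De^{-k^2})=o(1)$ to (5) in total. The changes of depth are therefore

$$\Delta d(y)=-E(y,j)s-C(y,j)s'+o(1)\quad(y\ne y^*),\qquad\Delta d(y^*)=-\chi D-C(y^*,j)s'+o(1).\tag{7}$$

In particular, the leader's share $x$ changes by $o(1)$. By (6),

$$|s-xD|\le2\zeta D,\qquad|s'-\rho(j)x(1-x)D|\le2\zeta D.\tag{8}$$

Instruction $J$ will be carried out by the sequence of leaders

$$b_J\to c_J\to z_J\to\tau_J\to m_J\to r\to g_{J,r}\to b_{J_r},\tag{9}$$

where $r$ is the source that empties. For an arrow $j\to i$ in (9), define

$$\Phi(x)=\begin{cases}2x/3&\text{for }b_J\to c_J,\\ 1-(1-x)e^{-x}&\text{for }c_J\to z_J,\\ x&\text{for the other five.}\end{cases}$$

**Lemma A.3 (Handover).** Let $j\to i$ be an arrow of (9). Suppose that $j$ has share $x\in[0.19,0.76]$, that $d(i)=k^2+O(1)$, and that all responses other than $o,i,j$ are deep. Then after $O(k^2)$ rounds the depth of $j$ first exceeds $2k^2$. In that round the share $x'$ of $i$ satisfies $|x'-\Phi(x)|\lesssim\zeta$. Every depth changes by $O(k^2)$ meanwhile.

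*Proof.* For $O(k^2)$ rounds the other responses keep depth at least $k^2$. Put

$$u_l=-d(l),\qquad Z=1+e^{u_i}+e^{u_j},\qquad p_l=e^{u_l}/Z\qquad(l=i,j),$$

and let $\bar\rho=\rho(i)p_i+\rho(j)p_j$. The function

$$H(u_i,u_j)=E(i,j)\log Z+C(i,j)\bar\rho$$

has partial derivatives $\partial_lH=p_lB_l$, where $B_l=E(i,j)+C(i,j)(\rho(l)-\bar\rho)$. By (5) and (6), in one round

$$\Delta u_i=\gamma p_j(B_j+\zeta_j)+O(e^{-k^2}),\qquad\Delta u_j=-\gamma p_i(B_i+\zeta_i)+O(e^{-k^2}),\tag{10}$$

with $|\zeta_i|,|\zeta_j|\lesssim\zeta$.

While $H$ is within $0.01$ of its initial value, $p_i+p_j$ is bounded away from 0 and 1, and $B_i,B_j\gtrsim1$. We check this for each kind of arrow.

- For $b_J\to c_J$, we have $H=\bar\rho\in[0.11,0.52]$. Also $\bar\rho\le p_i+p_j\le\frac32\bar\rho$, and $B_l\ge\frac23-\bar\rho$.
- For $c_J\to z_J$, we have $H=\log Z+p_j\in[0.38,2.2]$. Since $p_j\le1-1/Z\le\log Z$, we get $H/2\le\log Z\le H$. Also $B_l\ge1-p_j\ge1/Z$.
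- For the others, $C(i,j)=0$, $B_l=E(i,j)\in[1,64]$ and $\log Z\in[0.19,1.45]$.

In this region $\max\{u_i,u_j\}$ is bounded, and (10) shows that $u_i-u_j$ increases by $\gtrsim\gamma$ per round. So $d(j)$ exceeds $2k^2$ within $O(k^2)$ rounds unless the region is left first, and

$$\sum_t\gamma p_ip_j\le\sum_t\gamma e^{-|u_i-u_j|}\lesssim1.$$

Now expand the change of $H$ in one round. In the first-order term the contributions $\pm\gamma p_ip_jB_iB_j$ cancel, leaving $\lesssim\gamma\zeta p_ip_j$. The second derivatives satisfy $|\partial_{ii}H|\lesssim p_i$, $|\partial_{jj}H|\lesssim p_j$ and $|\partial_{ij}H|\lesssim p_ip_j$. The Taylor remainder is therefore $\lesssim\gamma^2p_ip_j$. Both bounds hold up to $O(e^{-k^2})$.

Since $\gamma\le\zeta$, the total change of $H$ is $\lesssim\zeta$. For small $\zeta$ the region is therefore never left. Comparing the two ends gives, up to an error $\lesssim\zeta$,

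$$-E(i,j)\log(1-x)+C(i,j)\rho(j)x=-E(i,j)\log(1-x')+C(i,j)\rho(i)x'.$$

Solving for $x'$ in each of the three cases gives $\Phi$. ∎

The composition of the seven maps along (9) is

$$x\mapsto1-(1-2x/3)\,e^{-2x/3}.$$

It is increasing and sends $[0.3,0.75]$ into $[0.345,0.697]$, and the intermediate shares lie in $[0.2,0.75]$. Hence, for small $\zeta$, if $b_J$ starts with share in $[0.3,0.75]$, all shares along (9) lie in $[0.19,0.76]$. The next controller $b_{J_r}$ again starts with share in $[0.3,0.75]$.

#### Step 5: one instruction

Let $J$ be an instruction or halt. The state is *ready for $J$ at stage $k$* if the following hold.

(R1) The share of $b_J$ lies in $[0.3,0.75]$.

(R2) All responses other than $o$ and $b_J$ have depth at least $k^3$. One exception is allowed: an operator $g$ with $E(b_J,g)=1$ need only have depth at least $k^2+1$.

(R3) For some $T\in[2^k,\Lambda^{2k}]$, we have $d(y^*)\le2\chi T$, all other depths are at most $2T$, and the operators of $J$ have depth at least $T/2$.

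The content of an occupied register is its depth.

**Lemma A.4 (Execution).** Let the state be ready for an instruction $J$ at stage $k$. Suppose that executing $J$ on the current contents empties source $r$ and leaves at least $2^{k/2}$ in the other three registers. Then the state later becomes ready for $J_r$ at stage $k+1$, and the contents of those registers are the result of the execution up to $O(k^2)$. Throughout, $d(y^*)\ge k^2$.

*Proof.* We follow the seven sojourns of (9), using (7) and (8). In each we check that the intended response is the one to reach depth $k^2$, and that all the remaining dormant responses are then deep. Lemma A.3 supplies the next leader, and its $O(k^2)$ changes affect none of the bounds below. The shares were controlled at the end of Step 4. Call an operator *foreign* if it belongs to an instruction other than $J$.

*1. Leader $b_J$.* Here $s\asymp s'\asymp D$, with $s\le D$ and $20s'\ge2D$. The controller $c_J$ rises by $s'$. Every $z_{J'}$ sinks by $20s'-s$, and $y^*$ sinks by $\chi(20s'-D)$. The operators $g$ with $E(b_J,g)=1$ sink by $s$, and nothing else moves. The sojourn is therefore ended by $c_J$, with $k^3\lesssim D\lesssim T$. By then the exceptional operator in (R2) is deep.

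*2. Leader $c_J$.* Again $s\asymp s'\asymp D$, and $\Lambda s'\ge2D$. The only response that rises is $z_J$, by $s+s'$, from depth $\asymp T$. Thus $D\asymp T$. Both $b_J$ and the free register $\tau_J$ sink by $s'$, to depth $\asymp T$. Put

$$T'=\Lambda s'\asymp\Lambda T.$$

Each foreign operator sinks by $T'$ or $T'-s$, and $y^*$ sinks by $\chi(T'-D)$. Nothing else moves.

The remaining five leaders have $\rho=0$, so $|s'|\le2\zeta D$. Their columns of $C$ are supported on the controllers. In a total time $\lesssim T$, the $C$ terms therefore move each controller by $\lesssim\Lambda\zeta T$ and move nothing else. In the same time a foreign operator moves by $\lesssim T$, and $y^*$ by $\lesssim\chi T$. For large $\Lambda$ these last responses remain deep, so we need not mention them again.

*3. Leader $z_J$.* The register $\tau_J$ rises by $s$ and ends the sojourn, with $D\asymp T$. Every controller sinks by $s\pm\Lambda|s'|$, and so reaches depth $\asymp T$. We take $\zeta$ so small relative to $1/\Lambda$ that the later $C$ terms remove at most half of this depth.

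*4. Leader $\tau_J$.* Among the operators of $J$, only $m_J$ rises, by $\omega_J(\tau_J)s$. It ends the sojourn, with $D\asymp T$. Meanwhile $z_J$ sinks to depth $\asymp T$.

*5. Leader $m_J$.* The occupied registers had zero entries against all the previous leaders, so their depths have changed by only $O(k^2)$. The target has depth $2k^2+O(1)$. By (7), the vector of register depths now changes by

$$s\,\omega_J+o(1).$$

The same scalar $s$ multiplies every rate, so the error in (8) plays no part. The source $r$ ends the sojourn, with $D\lesssim T$. The other three registers then hold the result of $J$ up to $O(k^2)$, and are deep.

*6. Leader $r$.* Among the operators of $J$, only $g_{J,r}$ rises. It ends the sojourn, with $D\asymp T$, while $m_J$ sinks to depth $\asymp T$.

*7. Leader $g_{J,r}$.* The controller $b_{J_r}$ rises by $s$ and ends the sojourn, with $D\asymp T$. The register $r$, now free, sinks to depth $\asymp T$. The three occupied registers do not move in this sojourn or the previous one.

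Consider the state after the last handover. For an absolute constant $K$, each foreign operator has depth within $KT$ of $T'$, and $d(y^*)/\chi$ is also within $KT$ of $T'$. All other depths are at most $KT$. For large $\Lambda$ we have $KT\le T'/2$ and $2T\le T'\le\Lambda^2T$. The operators of $J_r$ are foreign, since $J_r\ne J$. Hence (R3) holds at stage $k+1$ with $T'$ in place of $T$.

The operator $g_{J,r}$ has depth at least $2k^2\ge(k+1)^2+1$. Every other response except $o$ and $b_{J_r}$ has depth $\gtrsim\min\{T,2^{k/2}\}$, which exceeds $(k+1)^3$ for large $k$. This gives (R2), and (R1) was shown in Step 4. ∎

#### Step 6: starting and halting

Given $N$, put $\nu=\nu(N)$, $k_0=\max\{k_*,\nu\}$ and $L=2^{k_0+1}$. Let $J_0$ be the first instruction. Define $\mu_N$ by normalising the following weights:

- $1$ on $o$ and $b_{J_0}$;
- $2^{-L}$ on registers 0 and 2;
- $2^{-4^\nu L}$ on every other response, including $y^*$.

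This sequence is computable, and part (c) of the theorem holds.

Under the hypothesis of part (b), the initial depths are within $\frac15$ of those of $\mu_N$. In the first $t_0$ rounds all depths change by $O(1)$, and by (5) the depth of $b_{J_0}$ changes by $o(1)$. At round $t_0$ the state is therefore ready for $J_0$ at stage $k_0$, with $T=4^\nu L\log2$. The registers hold $(R,4^\nu R,R)$ up to $O(1)$, where $R=L\log2\ge2^{k_0}$.

By induction, Lemmas A.1 and A.4 show that the dynamics follow the two-counter machine. If it never halts, then $d(y^*)\ge k^2$ throughout stage $k$, for every $k\ge k_0$. So $p_t(y^*)\to0$, and $y^*$ is eliminated by Lemma 2.1(a).

If the machine halts, the state becomes ready for halt at some stage $k$. In the sojourn of $b_{\rm halt}$ the operators behave as under the other leaders $b_J$. Since $C(y^*,b_{\rm halt})=0$, the winner now rises at rate $\chi$, and it is the only response that rises. It reaches depth $k^2$ after a time $D$ with $k^3/\chi\lesssim D\le2T$. All responses other than $o$, $b_{\rm halt}$ and $y^*$ are then deep.

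From here we use only the exact equations (5). For the next $O(k^2)$ rounds the deep responses keep depth at least $k^2$. In each such round $d(y^*)$ decreases by $\gamma\chi+O(e^{-k^2})$, while $d(b_{\rm halt})$ changes by $O(e^{-k^2})$. After $O(k^2)$ rounds we thus have $d(y^*)\le-k^2$, and so $p_t(y^*)=1-O(e^{-k^2})$. By Lemma 2.1(b), $y^*$ is elected. This proves part (b). ∎

### A.5 Sections 4.2 and 4.4: consequences and further results

**Proof of Corollary 4.3.** Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. If (iii) holds, the algorithm that always answers yes gives (iv).

Suppose (i) fails, and take the profile of Theorem 4.2. Given $N$, replace each response $y$ by $n_y=\mu_N(y)/\mu_N(y^*)$ copies, which tie with one another and inherit the comparisons of $y$. The response $y^*$ has one copy, so it remains a Condorcet winner with the same margin.

From the uniform start, the copies of a response always have equal log-beliefs at each agent. Adding $\log n_y$ to these gives log-beliefs for their total masses. Because $A$ is row-stochastic, the total masses follow (1) for the original profile, started at $\mu_N$. So $y^*$ is elected if the $N$th machine halts and eliminated otherwise. Some machines do not halt, so (iii) fails. For a rational network the new profile is computable from $N$, so (iv) fails as well. ∎

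**Proof of Corollary 4.4.** Let $\mathcal B$ be the set of common interior initial beliefs from which $y^*$ is elected. Common starts have $\mathcal D_0=0$. By Lemma 2.1(b), there is therefore a rational $\varepsilon_0>0$ with

$$\mathcal B=\bigcup_t\{\mu:p_t(y^*)>1-\varepsilon_0\}.$$

The map $(\mu,t)\mapsto p_t$ is computable, so $\mathcal B$ is a union of a computably enumerable family of open rational boxes. For any rational box $U$, the volumes of $\mathcal B\cap U$ and $\mathcal B\setminus U$ can thus be approximated from below.

If their sum were computable, both could be computed to any precision. Take for $U$ a box around $\mu_N$ inside the neighbourhood of Theorem 4.2(b). The volume of $\mathcal B\cap U$ equals that of $U$ if the $N$th machine halts, and is zero otherwise. This would decide the halting problem. ∎

**Proof of Proposition 4.5.** Let $A\phi=\lambda\phi$ with $\lambda\in(0,1)$ and $\phi\ne0$ real. Then $\pi^\top\phi=0$. Let $Q$ be the skew-symmetric matrix of the three-cycle, with entries in $\{0,\pm1\}$ and eigenvalues $0,\pm i\sqrt3$. For small $\alpha>0$, put $S_v=\alpha\beta_v\phi_vQ$. Since $Q\mathbf 1=0$, the uniform beliefs form a fixed point.

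Linearise (1) there, modulo constants, as in Vojnović (2026, Section S5.1). The Jacobian has blocks $a_{vu}(I+\alpha\phi_vQ/3)$. Its eigenvalues are therefore those of

$$(I+z\operatorname{diag}\phi)A,\qquad z=\pm i\alpha/\sqrt3.$$

At $z=0$ the eigenvalue 1 is simple and the others lie inside the unit disc. The first-order change of the simple eigenvalue is $z\pi^\top\phi=0$, and that of its eigenvector is $z\phi/(1-\lambda)$. The eigenvalue is consequently

$$1+z^2\frac\lambda{1-\lambda}\sum_v\pi_v\phi_v^2+O(|z|^3).$$

As $z^2=-\alpha^2/3$, its modulus is below one for small $\alpha$.

In a suitable norm, the update is thus a strict contraction of a ball around the uniform beliefs into its interior. This persists under all small perturbations of the kernels. The unperturbed profile has $\bar S=0$, so each of its neighbourhoods contains a non-empty open set of profiles with a Condorcet winner. ∎
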